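# A Convex $C^\infty$ Lusin Theorem and Generic Fast Tracks to Infinite Order for Problems with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a convex function which agrees with some $C^\infty$ function on a set of finite measure agrees with a *convex* $C^\infty$ function on all but an arbitrarily small part of that set. With $C^k$ in place of $C^\infty$ the statement is false, already in the plane, for every finite $k\ge 3$. We apply the theorem to convex functions of superlinear growth that are built from $C^\infty$ data by composition and by maximization and minimization over compact semialgebraic sets. No transversality is assumed. For almost every linear perturbation, proximal points lie on a $C^\infty$ track up to an error that vanishes to infinite order at the minimizer. Moreover, a single convex function with a $C^\infty$ proximal mapping reproduces the minimizers and minimum values for all perturbations in a bounded set, apart from a subset of arbitrarily small measure.

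*Keywords:* Convex minimization, proximal points, $\mathcal{VU}$-decomposition, Lusin approximation

*Mathematics Subject Classification:* 26B25, 49J52, 52A20, 90C31

## 1. Introduction and motivation

We study the family of problems

$$\min_{x\in\mathbb R^n} f_c(x):=f(x)-c^\top x, \tag{1}$$

where $f$ is convex and $c$ is a *tilt*. The optimal value is $-f^*(c)$, where $f^*$ is the conjugate of $f$. If $f^*$ is differentiable at $c$, the solution is $\nabla f^*(c)$.

The $\mathcal{VU}$-theory of [14] looks for smoothness hidden in such problems. Mifflin and Sagastizábal [17] proved that proximal points near a nondegenerate minimizer lie on a smooth *fast track*, whenever one exists. They obtained fast tracks for structured functions satisfying strong transversality. Fast tracks correspond to the partial smoothness of [15], see [11], and semialgebraic problems are partly smooth for almost every tilt, [7], [9].

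For problems with $C^\infty$ data this last assertion fails. A maximum of smooth functions can lack a fast track for a set of tilts of positive measure (Remark 5.4). Our aim is to find out how much smooth convex structure remains.

This leads to a basic question about convex functions. If a convex function coincides with a smooth function on a large set, can the smooth function be taken convex? Results of this *Lusin type* are known at low order: in class $C^{1,1}$ [4], and in class $C^2$ for strongly convex functions [3] and for functions of one variable [10]. Convex $C^\infty$ extensions from compact *convex* sets are characterized in [5]. Here the set is arbitrary and the Hessian may be singular on it. For (1) the singular case is the relevant one, since it includes every tilt with a nondegenerate nonsmooth minimizer at which $f^*$ is twice differentiable.

We answer the question for all orders above two. The answer is yes for $C^\infty$, after removing a set of arbitrarily small measure (Theorem 4.1). It is no for every finite $k\ge3$ (Theorem 4.2). The positive result is proved in the variables of the $\mathcal U$-Lagrangian, by gluing infinitely many approximate fast tracks.

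Section 2 collects background material. Section 3 contains the gluing construction, and Section 4 proves the two theorems just described. In Section 5 we introduce a class of functions to which Theorem 4.1 always applies. It includes maximum eigenvalue functions and maxima of $C^\infty$ families over compact semialgebraic sets. For convex members of superlinear growth, Theorem 5.3 shows that the conclusion of [17] holds to infinite order for almost every tilt. Corollary 5.5 treats convex hulls, shadows and sums of smooth bodies. Section 6 has some final comments.

We write $|E|$ for Lebesgue measure. A function is *flat* at $z$ if it is $O(\|z'-z\|^N)$ as $z'\to z$ for every $N$. The letter $C$ denotes constants that may change from line to line.

## 2. Background

### 2.1. Fast tracks

Let $\bar x$ minimize a finite convex function $f$. Let $\mathcal V$ be the subspace parallel to the affine hull of $\partial f(\bar x)$, and let $\mathcal U=\mathcal V^\perp$. In orthonormal coordinates $(u,v)$ for $\mathcal U\oplus\mathcal V$, the $\mathcal U$-Lagrangian is

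$$L(u;s):=\inf_v\{f(\bar x+(u,v))-s^\top v\}.$$

A *fast track* is a $C^2$ graph $\bar x+(u,v(u))$ such that $L(\cdot\,;0)$ is $C^2$ near $0$ and $v(u)$ attains this infimum for all small $u$ and all $(0,s)\in\operatorname{ri}\partial f(\bar x)$. For $\mu>0$ the proximal mapping is

$$p(x):=\operatorname{argmin}_y\{f(y)+\tfrac\mu2\|y-x\|^2\}.$$

If a fast track exists and $0\in\operatorname{ri}\partial f(\bar x)$, then $p(x)$ lies on the track for all $x$ near $\bar x$, [17, Theorems 5.2 and 5.4].

Along a fast track, $-L(u;s)=s^\top v(u)-f(\bar x+(u,v(u)))$ is affine in $s$. We therefore call a smooth function of $(u,s)$ that is affine in $s$ a *track function*.

### 2.2. Partial conjugates

Split the coordinates as $x=(u,v)$ and $c=(w,s)$ in $\mathbb R^r\times\mathbb R^d$. Let $\varphi$ be $C^k$, $2\le k\le\infty$, near a point where $\varphi_{ww}\succ0$. Then $\Theta(w,s):=(\nabla_w\varphi(w,s),s)$ is a local diffeomorphism. The *partial conjugate*

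$$\Lambda(u,s):=\varphi(w,s)-u^\top w,\qquad (u,s)=\Theta(w,s),$$

is $C^k$ and satisfies

$$\begin{gathered}\nabla_u\Lambda=-w,\qquad \nabla_s\Lambda=\nabla_s\varphi,\\ \Lambda_{uu}=-\varphi_{ww}^{-1},\qquad \Lambda_{us}=\varphi_{ww}^{-1}\varphi_{ws},\qquad \Lambda_{ss}=\varphi_{ss}-\varphi_{sw}\varphi_{ww}^{-1}\varphi_{ws}.\end{gathered}\tag{2}$$

Thus $\Lambda_{ss}\succeq0$ exactly where $\nabla^2\varphi\succeq0$, and $\Lambda_{ss}=0$ exactly where $\nabla^2\varphi$ has rank $r$.

Conversely, every $C^k$ function with $\Lambda_{uu}\prec0$ arises locally in this way, from $\varphi(w,s)=\max_u\{u^\top w+\Lambda(u,s)\}$. If two functions have the same value and gradient at a point, so do their transforms at the corresponding point. When $\varphi=f^*$, the function $-\Lambda$ is the Lagrangian $L$ for this splitting.

### 2.3. Tools

We use the following known facts.

**(F1)** A finite convex function $h$ has a second-order expansion at almost every $c$ (Alexandrov's theorem; see [2]). Also, almost every $c$ lies in the relative interior of the set where $h$ coincides with its tangent function at $c$, [13], [8].

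**(F2)** At almost every point of a measurable set, its density in axis-parallel boxes containing the point tends to 1 as their diameters tend to 0, [18, Ch. IV].

**(F3)** For $t\le1$, the $t$-neighborhood of the zero set of a nonzero polynomial of degree at most $D$ meets a unit cube of $\mathbb R^n$ in measure at most $C_nD^nt$, [20].

If a function vanishes on a set, then any Taylor expansion it has at a density point of that set is zero. We use this without further comment.

Throughout, $\sigma_j:=2^{-2^j}$. A sequence is *moderate* if it is $O(\sigma_j^{-N})$ for some $N$, and *rapid* if it is $O(\sigma_j^N)$ for every $N$. Shifting the index affects neither notion. On a cube, a $C^\infty$ function can be approximated in $C^1$, with rapid error, by polynomials of degree at most $1/\sigma_j$. Truncations of its Chebyshev series do this.

Finally, fix a convex $\theta\in C^\infty(\mathbb R)$ with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$. As in [1], we glue convex functions with the smooth maximum

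$$m_\delta(a,b):=a+\delta\,\theta((b-a)/\delta).$$

It is convex, nondecreasing in each variable, and equal to $\max\{a,b\}$ when $|a-b|\ge\delta$.

## 3. Gluing track functions

Given $\Lambda\in C^\infty(\mathbb R^r\times\mathbb R^d)$ and $b\in\mathbb R^d$, consider the track function

$$\ell_b(u,s):=\Lambda(u,b)+\nabla_s\Lambda(u,b)^\top(s-b).$$

**Theorem 3.1.** *Let $S\subset\mathbb R^d$ be an open cube and let $K\subset\mathbb R^r\times S$ be compact. Suppose that*

(a) *$\Lambda_{ss}=0$ on $K$; and*

(b) *$\ell_b(u,b')\le\Lambda(u,b')$ whenever $(u,b)$ and $(u,b')$ belong to $K$.*

*Then for every $\varepsilon>0$ there is $G\in C^\infty(\mathbb R^r\times S)$, convex in $s$, such that $|\{z\in K:G(z)\ne\Lambda(z)\}|<\varepsilon$.*

The proof occupies this section. The case $d=0$ is trivial, and if $r=0$ the variable $u$ is simply absent. We may take $S=(0,1)^d$ and $K\subset(0,1)^r\times S$. Put $S^+:=[-1,2]^d$.

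By (a), $\Lambda_{ss}$ is flat at almost every point of $K$. We replace $K$ by the closed subset where it is flat. Then, on bounded sets,

$$\|\Lambda_{ss}(z)\|\le C_N\operatorname{dist}(z,K)^N\quad\text{for every }N. \tag{3}$$

The construction proceeds through levels $j\ge j_0$, where $j_0$ is large. It starts from the $u$-cube $(0,1)^r$ and repeatedly applies the following operation.

Suppose each current cube carries a list of polynomials in $u$, with moderate bounds on their number and degrees. A *refinement at level $j$* divides each cube into open subcubes of relative side $\sigma_j^N$. It then discards those that meet the zero set of a nonzero polynomial in the list. By (F3), a fixed integer $N\ge1$ ensures that the discarded measure is at most $\sigma_j$. Every listed polynomial has constant sign on each remaining subcube.

We make at most four refinements per level, and let $\Omega_j$ be the union of the cubes left after level $j$. Since $\prod_{i\le j}\sigma_i\ge\sigma_j^2$, the reciprocal of their side is moderate. All statements below concern values of $u$ not yet discarded. The moderate and rapid bounds do not depend on $j_0$.

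### 3.1. Selecting compatible tracks

A *cell* of level $j$ is an open cube of the grid $\sigma_j\mathbb Z^d$. We write $3Q$ for the cube concentric with a cell $Q$ and three times as wide.

Let $\Lambda_j$ be a polynomial of degree at most $1/\sigma_j$ that approximates $\Lambda$ rapidly in $C^1([0,1]^r\times S^+)$. For a cell $Q\subset S$ with center $a$, put

$$\ell_Q(u,s):=\Lambda_j(u,a)+\nabla_s\Lambda_j(u,a)^\top(s-a).$$

Since $\nabla_b\ell_b(u,s)=\Lambda_{ss}(u,b)(s-b)$, estimate (3) gives a positive rapid sequence $\eta_j$ with the following property. If $I$ is a cube of side at most $\sigma_j$ and $I\times3Q$ meets $K$, then

$$|\ell_Q(u,s)-\ell_b(u,s)|\le\eta_j\qquad(u\in I,\ b\in3Q,\ s\in S^+). \tag{4}$$

The first refinement of level $j$ uses the polynomials

$$\ell_Q(u,a')-\ell_{Q'}(u,a')-2\eta_j, \tag{5}$$

where $Q,Q'\subset S$ are cells of level $j$ and $a'$ is a vertex of $Q'$. Let $I$ be one of the resulting cubes. For $u\in I$, call $Q$ *active at $u$* if both of the following hold:

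- for a set of $u'\in I$ of measure greater than $|I|/2$, the slice $K_{u'}:=\{s:(u',s)\in K\}$ meets all $3^d$ cells in $3Q$;
- if $j>j_0$, the cell of level $j-1$ containing $Q$ is active at $u$.

Define $H_j(u,s)$ as the maximum of the constant $\min_{[0,1]^r\times S^+}\Lambda$ and of all the functions $\ell_Q(u,s)-3\eta_i$, where $j_0\le i\le j$ and $Q$ is a cell of level $i$ active at $u$.

**Lemma 3.2.** *The functions $H_j(u,\cdot)$ are convex and uniformly Lipschitz. Moreover,*

(i) *if $Q$ is a cell of level $j$ active at $u$, then $\ell_Q-3\eta_j\le H_j\le\Lambda\le\ell_Q+\eta_j$ on $\{u\}\times\overline Q$; and*

(ii) *$H_j\le H_{j+1}$ for all $s$, and $H_{j+1}\le H_j+4\eta_j$ for $s\in S^+$.*

**Proof.** The first assertion is clear.

[(i)] Let $Q,Q'$ be cells of level $j$ active on the cube $I$. Two subsets of $I$ of measure greater than $|I|/2$ intersect. Hence there is $u'\in I$ whose slice meets all cells of $3Q$ and of $3Q'$. Take $b\in K_{u'}\cap Q$. For every $b'\in K_{u'}\cap3Q'$, (4) and (b) give

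$$\ell_Q(u',b')\le\ell_b(u',b')+\eta_j\le\ell_{b'}(u',b')+\eta_j\le\ell_{Q'}(u',b')+2\eta_j .$$

The slice meets every corner cell of $3Q'$, so the convex hull of these points $b'$ contains $\overline{Q'}$. The polynomials (5) for this pair are therefore nonpositive at $u'$, and hence on all of $I$. Thus $\ell_Q\le\ell_{Q'}+2\eta_j$ on $I\times\overline{Q'}$.

On that set $|\ell_{Q'}-\Lambda|\le\eta_j$, by (4) with $b=s$. Hence $\ell_Q-3\eta_j\le\Lambda$ there. Every ancestor of an active cell is active, so the same argument applies at all earlier levels and gives $H_j\le\Lambda$. The outer inequalities in (i) follow from the definition and (4).

[(ii)] Let $Q$ be active at level $j+1$, with parent $Q'$. Applying (4) at both levels with $b\in Q$ gives $\ell_Q-3\eta_{j+1}\le\ell_{Q'}+\eta_j\le H_j+4\eta_j$ on $S^+$. □

### 3.2. Smoothing at one level

The kinks of $H_j(u,\cdot)$ move with $u$, so we first pin them to a grid. Put $t_j:=\sigma_j^3$, and let $\Gamma$ bound all components of the $s$-gradients of the $\ell_Q$. Define

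$$\bar H_j(u,s):=\max\{\alpha_0+\alpha^\top s:\ \|\alpha\|_\infty\le\Gamma,\ \ \alpha_0+\alpha^\top a\le H_j(u,a)\ \ \forall a\in t_j\mathbb Z^d\cap S^+\}.$$

This function is convex and uniformly Lipschitz in $s$. It satisfies $\bar H_j\ge H_j$, with equality at the grid points.

The second refinement uses the pairwise differences, at the grid points, of the functions defining $H_j$. Afterwards each $H_j(\cdot,a)$ is a polynomial on each cube.

The linear program above has $d+1$ variables, and hence moderately many bases. Dual feasibility of a basis does not depend on $u$. Primal feasibility is decided by the signs of moderately many polynomials in $u$, which we use for the third refinement. A basis that is optimal for a given $s$ at one point of a cube is then optimal throughout the cube. Thus, on each cube, $\bar H_j(\cdot,s)$ is a polynomial of degree at most $1/\sigma_j$ for every $s$.

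Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+\|y\|^2})$. It is even, and

$$|\partial^\beta\rho|\le C_\beta\rho,\qquad \rho(y')\le e^{\|y-y'\|}\rho(y). \tag{6}$$

Set

$$P_j(u,s):=\int\bar H_j(u,s+t_jy)\rho(y)\,dy .$$

On each cube $P_j$ is smooth, convex in $s$, and polynomial of degree at most $1/\sigma_j$ in $u$.

**Lemma 3.3.** *There are a positive rapid sequence with $\delta_j\le\frac13$ and $\delta_{j+1}\le\delta_j^2$, and a choice of the fourth refinements, such that*

(i) *$|P_j-\Lambda|\le\delta_j$ at $(u,s)$ if $s$ lies in a cell of level $j$ active at $u$, at distance at least $\sigma_j^2$ from its boundary;*

(ii) *$W_j:=P_j-P_{j+1}+\delta_j$ is positive on $\Omega_{j+1}\times S$; and*

(iii) *for every $m$, at the points where $W_j\le7\delta_j$, all derivatives of $W_j$ of order at most $m$ are bounded by $\delta_j$ times a moderate sequence.*

**Proof.** Below, $\eta_j'$ denotes a rapid sequence that depends only on $\eta_j$ and on the uniform bounds for the tracks. We take $\delta_j=\sigma_j^{n_j}$, where $n_j$ increases to infinity so slowly that $\delta_j\ge2\eta_j'$ for large $j$.

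[(i)] The closure of an active cell $Q$ is a union of closed cubes of the grid $t_j\mathbb Z^d$. Lemma 3.2(i) and convexity therefore give $|\bar H_j-\ell_Q|\le3\eta_j$ on $Q$. The point $s+t_jy$ leaves $Q$ only if $\|y\|\ge1/\sigma_j$, and such $y$ make a rapid contribution to the integral. Hence $|P_j-\Lambda|\le\eta_j'$.

[(ii)] Fix $u$ and $s\in\overline S$. Let $A$ be an affine function supporting $H_j(u,\cdot)$ at $s$. Put

$$q:=H_j(u,\cdot)-A\ge0,\qquad e(t):=\int q(s+ty)\rho(y)\,dy.$$

Since $q$ is convex and $q(s)=0$, we have $e(t_{j+1})\le(t_{j+1}/t_j)\,e(t_j)$.

Let $i\in\{j,j+1\}$. Then $\bar H_i(u,\cdot)-A\ge q$ everywhere. At $s'\in S^+$, convexity bounds this function by its largest value at the vertices of a $t_i$-grid cube containing $s'$. By Lemma 3.2(ii) and the convexity of $q$,

$$\bar H_i(u,s')-A(s')\le4\eta_j+\sum_{\omega\in\{-1,1\}^d}q(s'+t_i\omega).$$

Integrate, using (6) and the exponentially small mass that falls outside $S^+$. For $E_i:=P_i(u,s)-A(s)$ we obtain

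$$e(t_i)\le E_i\le Ce(t_i)+\eta_j',\qquad |\partial_s^\beta(P_i-A)(u,s)|\le C_\beta t_i^{-|\beta|}E_i .$$

The second estimate uses the nonnegativity of $\bar H_i-A$. Since $t_{j+1}/t_j\to0$, for $j_0$ large we get $W_j\ge\frac12(e(t_j)+\delta_j)>0$. It also follows that

$$|\partial_s^\beta W_j|\le C_\beta t_{j+1}^{-|\beta|}\,W_j . \tag{7}$$

[(iii)] By (7), $\log W_j(u,\cdot)$ has a moderate Lipschitz constant. So there is a grid in $\overline S$, with moderately many points, such that $W_j$ changes by a factor at most 2 between any $s$ and a nearest grid point $a$. The fourth refinement of level $j+1$ uses the polynomials $W_j(\cdot,a)-14\delta_j$.

Suppose that $W_j(u,s)\le7\delta_j$. Then $W_j(\cdot,a)\le14\delta_j$ at $u$, and hence on the whole cube of $\Omega_{j+1}$ containing $u$. Thus $W_j(\cdot,s)\le28\delta_j$ on that cube. Now (7) bounds the polynomials $\partial_s^\beta W_j(\cdot,s)$ on the cube. Markov's inequality for polynomials bounds their $u$-derivatives. It costs only a moderate factor, because the degree and the reciprocal of the side are moderate. □

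### 3.3. Combining the levels

**Proof of Theorem 3.1.** Choose smooth functions $\chi_j(u)\in[0,1]$, compactly supported in $\Omega_j$ and equal to 1 outside a part of $\Omega_j$ of measure at most $\sigma_j$. Their derivatives of each order can be taken moderate.

Put $\hat P_j:=P_j-4\delta_j$. For $J>j_0$ define, by downward recursion,

$$G_J:=\hat P_J,\qquad G_j:=(1-\chi_{j+1})\hat P_j+\chi_{j+1}\,m_{\delta_j}(\hat P_j,G_{j+1})\quad\text{on }\Omega_j\times S.$$

Each $G_j$ is convex in $s$, because the cutoffs depend only on $u$. The remainders $R_j:=G_j-\hat P_j$, extended by zero, satisfy $R_J=0$ and

$$R_j=\chi_{j+1}\delta_j\,\theta(a_j),\qquad a_j:=\frac{5\delta_j-W_j-4\delta_{j+1}+R_{j+1}}{\delta_j}.$$

By downward induction, $a_j\le6-W_j/\delta_j$ and $0\le R_j\le6\delta_j$. In particular, $R_j$ vanishes near every point where $W_j>7\delta_j$.

Fix $m$, and suppose that $\|R_{j+1}\|_{C^m}\le\delta_j$. By Lemma 3.3(iii) and the chain rule, $\|R_j\|_{C^m}$ is at most $\delta_j$ times a moderate sequence. Since $\delta_j\le\delta_{j-1}^2$, this is at most $\delta_{j-1}$ once $j$ exceeds a threshold independent of $J$. The bound therefore propagates down to that threshold. Only finitely many further steps remain, so $\|R_{j_0}\|_{C^m}$ is bounded independently of $J$.

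Along a subsequence $J\to\infty$, the functions $R_{j_0}$ converge locally uniformly to a $C^\infty$ function $R$. The function $G:=\chi_{j_0}(\hat P_{j_0}+R)$ is smooth and convex in $s$.

Call $(u,s)\in K$ *good* if, for all $j\ge j_0$, we have $\chi_j(u)=1$ and Lemma 3.3(i) applies. At a good point,

$$\hat P_J-\hat P_j\ge3\delta_j-5\delta_J\ge\delta_j\qquad(j<J).$$

Thus $G_j=\hat P_J$ there for all $j$, and letting $J\to\infty$ gives $G=\Lambda$.

The refinements, the cutoffs and the cell boundaries exclude measure at most $C\sum_{j\ge j_0}\sigma_j$. The first condition for activity holds whenever $K$ has density greater than $1-3^{-d}/2$ in $I\times3Q$. By (F2), the points of $K$ for which this fails at some level $j\ge j_0$ have measure tending to zero with $1/j_0$. So, for $j_0$ large, all of $K$ is good apart from measure less than $\varepsilon$. □

## 4. Convex Lusin approximation of higher order

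### 4.1. Infinite order

**Theorem 4.1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and let $\varphi\in C^\infty(\mathbb R^n)$. Suppose that $h=\varphi$ on a measurable set $E$ of finite measure. Then for every $\varepsilon>0$ there is a convex $g\in C^\infty(\mathbb R^n)$ such that*

$$|\{c\in E:g(c)\ne h(c)\}|<\varepsilon .$$

*In addition, $g(c)\ge\|c\|^2-C$ for some constant $C$.*

**Proof.** *Step 1: choosing the splitting.* Let $f:=h^*$. After removing a null set, every $c\in E$ is a density point of $E$ and has both properties in (F1). Then $\nabla h=\nabla\varphi$ and $\nabla^2h=\nabla^2\varphi$ on $E$.

If $c,c'\in E$ have the same gradient, their Hessians have the same kernel. To see this, subtract the common tangent function from $h$. By (F1), $c'=\lambda c+(1-\lambda)c''$ with $0<\lambda<1$ and $h(c'')=0$. Hence $h(c'+\lambda z)\le\lambda h(c+z)$ for all $z$, and so $\lambda\nabla^2h(c')\preceq\nabla^2h(c)$. Now exchange $c$ and $c'$.

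Order the subsets of $\{1,\dots,n\}$. Assign to $c\in E$ the first subset $J$ for which $\mathbb R^J$ is complementary to $\ker\nabla^2h(c)$. Points with the same gradient receive the same $J$. In each class choose a compact set $K_J$, so that these sets cover $E$ up to measure less than $\varepsilon/2$.

*Step 2: passing to the Lagrangian.* Fix $J$ and write $c=(w,s)$ with $w\in\mathbb R^J$. On $K_J$ we have $\varphi_{ww}\succ0$. The map $\Theta$ of §2.2 is injective on $K_J$: otherwise some $h(\cdot,s)$ would be affine on a segment issuing from a point where its Hessian is positive definite. Thus $\Theta$ is a diffeomorphism near $K_J$.

Extend the partial conjugate $\Lambda$ smoothly from a neighborhood of $\Theta(K_J)$. On $\Theta(K_J)$, condition (a) of Theorem 3.1 follows from (2). Condition (b) is the subgradient inequality for $h$ between two points with the same $\nabla_wh$.

We obtain a smooth function $G_J$ that is convex in $s$. Shrink the compact sets $K_J$, losing total measure less than $\varepsilon/2$, so that $\Theta(K_J)$ consists of density points of $\{G_J=\Lambda\}$. Then $G_J$ and $\Lambda$ have the same derivatives there. Put $K:=\bigcup_JK_J$.

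*Step 3: returning to the original variables.* For $x=(u,v)\in\nabla h(K_J)$ let

$$C_x:=\operatorname{conv}\{c\in K_J:\nabla h(c)=x\}.$$

By Carathéodory's theorem, the set $T_J$ of pairs $(c,x)$ with $c\in C_x$ is compact. For such a pair, with $c=(w,s)$, we claim that

$$G_J(u,s)=v^\top s-f(x),\quad\nabla_sG_J(u,s)=v,\quad\nabla_uG_J(u,s)=-w,\quad(G_J)_{uu}(u,s)\prec0. \tag{8}$$

Write $c=\sum\lambda_i(w_i,s_i)$ with $(w_i,s_i)\in K_J$ of gradient $x$. At these points (8) follows from (2). The convex function $G_J(u,\cdot)$ thus has the same tangent function at all the $s_i$, which gives the first two relations. The function

$$u'\mapsto\sum\lambda_iG_J(u',s_i)-G_J(u',s)$$

is nonnegative and vanishes at $u$. Its first- and second-order optimality conditions give the other two.

Consider the affine functions

$$A^J_{u',b}(w',s'):=u'^\top w'+G_J(u',b)+\nabla_sG_J(u',b)^\top(s'-b).$$

Let $X_J$ be the compact set of pairs $(u,s)$ arising from $T_J$. For these parameters, (8) shows that $A^J_{u,s}$ is the supporting function $c'\mapsto x^\top c'-f(x)$ of $h$. Let $h_\eta$ be the maximum of the $A^J_{u',b}$ over all $J$ and all $(u',b)$ within distance $\eta$ of $X_J$. It is convex and Lipschitz. We show that, for small $\eta$, it equals $h$ on the compact set $Z:=\bigcup C_x$ and is $C^\infty$ near $Z$.

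By compactness there is $\beta>0$ such that $(G_J)_{uu}\prec0$ within distance $2\beta$ of $X_J$. Let $(c,x)\in T_J$. A supporting function of $h$ with slope different from $x$ is strictly below $h$ at each $(w_i,s_i)$, and hence at $c$. By compactness again, for small $\eta$, all competitors $A^{J'}_{u',b}$ with $J'\ne J$ or $\|u'-u\|\ge\beta$ lie below $h$ at $c$ by a uniform positive margin.

By convexity of $G_J$ in $s$, the remaining competitors are bounded above by

$$\psi(w',s'):=\max_{\|u'-u\|\le\beta}\{u'^\top w'+G_J(u',s')\}.$$

By (8) and the implicit function theorem, $\psi$ is $C^\infty$ near $c$, with $\psi(c)=h(c)$. Its maximizer $u'$ tends to $u$ as $(w',s')\to c$. So near $c$ the function $A^J_{u',s'}$ is a competitor, and it attains the value $\psi(w',s')$. Hence $h_\eta=\psi$ near $c$.

*Step 4: covering the remaining singularities.* Let $z\notin Z$. We claim that the convex envelope of $h|_K$, taken to be $+\infty$ outside $\operatorname{conv}K$, exceeds $h_\eta$ at $z$.

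Otherwise $z=\sum\lambda_ic_i$ with $c_i\in K$, $\lambda_i>0$ and $h_\eta(z)=\sum\lambda_ih_\eta(c_i)$. A subgradient of $h_\eta$ at $z$ is then a subgradient at each $c_i$, and so equals each $\nabla h(c_i)$. This puts $z$ in $Z$, a contradiction.

The envelope is a closed convex function. Hence some affine function is greater than $h_\eta$ at $z$ and smaller than $h$ on $K$.

Let $O\supset Z$ be an open set on which $h_\eta$ is smooth. For large $C$, the function $\|c\|^2-C$ is smaller than $h$ on $K$ and exceeds $h_\eta+1$ outside a ball. Take its maximum with finitely many of the affine functions just found, chosen to cover the part of the closed ball outside $O$. Approximate this maximum uniformly by a log-sum-exp. We obtain $\delta>0$ and a convex $C^\infty$ function $\zeta$ with

$$\zeta\ge h_\eta+2\delta\ \text{ outside }O,\qquad\zeta\le h-2\delta\ \text{ on }K.$$

The convex function $g:=m_\delta(\zeta,h_\eta)\ge\zeta$ is smooth on $O$ and equals $\zeta$ near every other point. It equals $h$ on $K$. □

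### 4.2. Finite order

The refinements of Section 3 were affordable because the errors were rapid. We now show that the theorem itself fails at finite order.

**Theorem 4.2.** *For every integer $k\ge3$ there are a convex function $h$ on $\mathbb R^2$ and a compact set $E$ of positive measure such that $h$ agrees on $E$ with a $C^k$ function, but agrees with no convex $C^k$ function on any subset of $E$ of positive measure.*

**Proof.** *Step 1: construction.* Let

$$\varepsilon_j=j^{-3/5},\qquad\omega_j=j^{-11/10},$$

and let $\kappa_j\in(\frac1{2j},\frac1j]$ be a power of 2. Start the index so late that $\sum\omega_j<\frac14$. Then

$$\sum\varepsilon_j^2<\infty,\qquad\sum\kappa_j=\infty,\qquad\kappa_j^k=o(\varepsilon_j\omega_j^2). \tag{9}$$

Take two piecewise linear convex functions on $\mathbb R$ whose slopes jump by 1 at the even and at the odd integers, respectively. Normalize them so that their difference is periodic and bounded by 1. Let $A_j,B_j$ be their mollifications by an even kernel supported in $[-\omega_j,\omega_j]$.

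Put $b_j(t):=1-\cos2\pi t-\omega_j^2$. Let $b_j^+\ge0$ be smooth, 1-periodic, and equal to $b_j$ where $\operatorname{dist}(t,\mathbb Z)\ge\omega_j$. Choose reciprocals of integers $r_j$ with $r_{j+1}\le\omega_jr_j/j$. For powers of two $l_j$, define

$$T_j(u,s):=\varepsilon_jl_j^k\left[b_j(u/l_j)A_j(s/r_j)+b_j(u/l_j+\tfrac12)B_j(s/r_j)\right].$$

Define $T_j^+$ in the same way with $b_j^+$; it is convex in $s$. We have $T_j=N_j(s)+O_j(u,s)$, where

$$O_j:=-\varepsilon_jl_j^k\cos(2\pi u/l_j)\,(A_j-B_j)(s/r_j).$$

Choose $l_j\le\kappa_{j-1}l_{j-1}$ successively so small that, on $\mathbb R\times[-1,2]$:

- $\|T_j^+\|_{C^2}\le2^{-j}$;
- $|\partial^\alpha O_j|\le C\varepsilon_jl_j^{k-|\alpha|}$ for $|\alpha|\le k+1$, with $C$ depending only on $k$;
- all derivatives of $N_j$ and $O_j$ of order at most $k$, except $\partial_u^kO_j$, are bounded by $2^{-j}(\kappa_{j-1}l_{j-1})^k$.

Put $\Lambda:=-u^2/2+\sum T_j$ and $\Lambda^+:=-u^2/2+\sum T_j^+$.

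*Step 2: $\Lambda$ has expansions of order $k$ almost everywhere.* The sum $\sum N_j$ is $C^k$. For fixed $s$, the series $\sum\partial_u^kO_j$ is a lacunary trigonometric series with square-summable coefficients. It therefore converges for almost every $u$, [22, Ch. V].

At a point of convergence consider an increment of length $t\in[l_{J+1},l_J)$. The terms $O_j$ with $j\le J$ differ from their Taylor polynomials of order $k$ by a total of at most

$$C\sum_{j\le J}\varepsilon_jt^{k+1}/l_j=o(t^k).$$

The terms with $j>J$, and their Taylor polynomials of order $k-1$, total at most $C\sum_{j>J}\varepsilon_jl_jt^{k-1}=o(t^k)$. Their derivatives of order $k$ form tails of convergent series. Thus $\Lambda$ has a Taylor expansion of order $k$, obtained term by term.

A measurable function with such expansions almost everywhere agrees with a $C^k$ function outside a set of arbitrarily small measure, [16]. Using also Egorov's theorem, choose a compact $K\subset[0,1]^2$ of positive measure on which:

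- $\Lambda$ agrees with a $C^k$ function;
- $\sum\partial_u^kO_j$ converges uniformly;
- both $u/l_j$ and $s/r_j$ have distance at least $\omega_j$ from $\mathbb Z$, for every $j$.

In particular $\Lambda^+=\Lambda$ on $K$.

*Step 3: the obstruction.* Suppose that a $C^k$ function $G$ on an open box is convex in $s$ and equals $\Lambda$ on a set $F\subset K$ of positive measure. We may assume that $F$ is relatively compact in the box and consists of density points. Then $G$ and $\Lambda$ have the same expansions on $F$.

The events that the fractional part of $u/l_j$ is less than $\kappa_j$ depend on disjoint blocks of binary digits of $u$. By (9) and the Borel–Cantelli lemma, almost every $u$ belongs to infinitely many of them. Choose such a $u_0$ whose slice $F_{u_0}$ has positive measure, and a density point $s_0$ of the slice. Let $j\to\infty$ through the corresponding indices. There is $u^*\in l_j\mathbb Z$ with $|u^*-u_0|\le\kappa_jl_j$.

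For $i<j$, the open intervals of radius $\omega_ir_i$ about $r_i\mathbb Z$ miss the slice and are much longer than $r_j$. By density, for large $j$ they also miss $[s_0-2r_j,s_0+2r_j]$. Hence every $T_i(u,\cdot)$ with $i<j$ is affine on this interval.

Let $a$ be an even multiple of $r_j$ nearest to $s_0$. Choose $s_1,s_2,s_3\in F_{u_0}$ within $o(r_j)$ of $a-r_j/2$, $a$ and $a+r_j/2$. Write $s_2=\lambda s_1+(1-\lambda)s_3$ and

$$D(u):=\lambda G(u,s_1)+(1-\lambda)G(u,s_3)-G(u,s_2)\ge0 .$$

Expand $D(u^*)$ about $u_0$ to order $k$, computing the coefficients term by term from $\Lambda$.

- The term $-u^2/2$ and the $T_i$ with $i<j$ contribute nothing.
- The $T_i$ with $i>j$ and the Taylor remainder contribute $O((\kappa_jl_j)^k)$.
- The term $T_j$ contributes $(\frac14+o(1))\,\varepsilon_jl_j^k\,(b_j(0)+O(\kappa_j^{k+1}))$.

Since $b_j(0)=-\omega_j^2$,

$$0\le l_j^{-k}D(u^*)=-(\tfrac14+o(1))\,\varepsilon_j\omega_j^2+O(\kappa_j^k).$$

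This contradicts (9).

*Step 4: the convex function.* The function $\Lambda^+$ is $C^2$ and convex in $s$, with $\Lambda^+_{uu}\le-\frac12$. So

$$h(w,s):=\max_u\{uw+\Lambda^+(u,s)\}$$

is convex and $C^2$ on $\mathbb R\times(-1,2)$, with $h_{ww}>0$. The map $(u,s)\mapsto(-\Lambda^+_u,s)$ is a $C^1$ diffeomorphism.

Apply §2.2, near a density point of $K$, to the $C^k$ function that agrees with $\Lambda^+$ on $K$. It follows that $h$ agrees with a $C^k$ function on a compact set $E$ of positive measure contained in the image of $K$. Extend $h$ convexly to $\mathbb R^2$ from a compact convex neighborhood of $E$.

Suppose that a convex $C^k$ function agreed with $h$ on a subset of $E$ of positive measure. Its partial conjugate near a density point would be a function $G$ of the kind excluded in Step 3. □

## 5. Proximal points for problems with smooth data

### 5.1. A class of functions

A semialgebraic set has *complexity* at most $D$ if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. By quantifier elimination [6, Ch. 14], a fixed first-order formula applied to sets of moderate complexity defines sets of moderate complexity.

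**Definition 5.1.** A continuous function $F:\mathbb R^n\to\mathbb R$ is *rapidly approximable* if on every cube there are semialgebraic functions $F_j$ of moderate complexity such that $\sup|F-F_j|$ is rapid. □

The class contains all $C^\infty$ functions and all continuous semialgebraic functions. It is closed under the following operations, as one sees by applying them to the approximants:

- composition, when the outer function is locally Lipschitz;
- maximization or minimization of $F(x,y)$ over $y$ in a nonempty compact semialgebraic set.

For example, it contains $\lambda_{\max}(A(x))$ for every symmetric $C^\infty$ matrix function $A$. If a convex member $f$ has *superlinear growth*, meaning $f(x)/\|x\|\to\infty$, then $f^*$ is a member too. Indeed, on each cube $f^*$ is a maximum over a fixed larger cube.

The idea of measuring functions by their rate of semialgebraic approximation, and of using this rate to study maxima of smooth families, is due to Yomdin [21]. The next result is an application of his method.

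**Proposition 5.2.** *Let $F$ be rapidly approximable, $Q$ an open cube and $\varepsilon>0$. There are $\varphi\in C^\infty(\mathbb R^n)$ and a compact $K\subset Q$, with $|Q\setminus K|<\varepsilon$, such that $F-\varphi$ is flat at every point of $K$.*

**Proof.** Put $q_j:=F_{j+1}-F_j$, so that $|q_j|\le\eta_j$ with $\eta_j$ positive and rapid. Fix $m$. For $M\ge1$ let $Z_j$ consist of:

- the complement of $Q$;
- the points near which $F_j$ or $F_{j+1}$ is not $C^m$;
- the points where $|\partial^\alpha q_j|>M^{|\alpha|}\eta_j$ for some $|\alpha|\le m$.

Its complexity is moderate, uniformly in $M$. The points of the second kind form a null set. At any other point of $Z_j\cap Q$ there are $i$ and $\beta$, with $|\beta|<m$, such that

$$|\partial^\beta q_j|\le M^{|\beta|}\eta_j,\qquad|\partial_i\partial^\beta q_j|>M^{|\beta|+1}\eta_j .$$

On a line in the $i$th coordinate direction, these conditions define moderately many intervals, each of length at most $2/M$. The boundary of $Z_j$ lies in the zero sets of its nonzero defining polynomials. By (F3), the $1/M$-neighborhood of $Z_j$ therefore meets $Q$ in measure at most a moderate sequence divided by $M$. Take $M=M_j=\sigma_j^{-N}$, with $N$ so large that this measure is at most $\sigma_j$.

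Let $\chi_j\in[0,1]$ be a smooth cutoff with moderate derivatives. Choose it to vanish within $1/(4M_j)$ of $Z_j$ and to equal 1 at distance at least $1/(2M_j)$. For each $i$, the series

$$\varphi_m:=\chi_iF_i+\sum_{j\ge i}\chi_jq_j$$

converges in $C^m$. Let $K_m$ be the compact set of points at distance at least $1/M_j$ from $Z_j$ for all $j\ge i$. Choose $i$ so that $|Q\setminus K_m|<2^{-m}\varepsilon$.

If $c\in K_m$, $j\ge i$ and $\|c'-c\|\le1/(2M_j)$, then $|F(c')-\varphi_m(c')|\le\sum_{l>j}\eta_l$. So $F-\varphi_m$ is flat at $c$.

On $K:=\bigcap_{m\ge1}K_m$ the derivatives of the $\varphi_m$ are therefore consistent. They define an infinite jet that satisfies Whitney's conditions of every order. Whitney's extension theorem [19] provides $\varphi$. □

### 5.2. Proximal points and tracks

We can now return to problem (1). Fix $\mu>0$, and let $p_c$ be the proximal mapping of $f_c$.

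**Theorem 5.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and rapidly approximable, with superlinear growth.*

(i) *For almost every $c$, the function $f_c$ has a unique minimizer $\bar x$, and there is a finite convex function $\hat f$ with the following properties. It has a $C^\infty$ fast track $\mathcal M$ leading to $\bar x$, a positive definite $\mathcal U$-Hessian, and $0\in\operatorname{ri}\partial\hat f(\bar x)$. Its proximal mapping $\hat p$ is such that $p_c-\hat p$ is flat at $\bar x$. In particular,*

$$\operatorname{dist}(p_c(x),\mathcal M)=O(\|x-\bar x\|^N)\quad\text{for every }N .$$

*The dimension of $\mathcal M$ is the rank of $\nabla^2f^*(c)$.*

(ii) *For every cube $Q$ and every $\varepsilon>0$ there is a finite convex function $\tilde f$ whose proximal mapping is $C^\infty$ on $\mathbb R^n$ and which has the following property. For all $c\in Q$ outside a set of measure less than $\varepsilon$, the functions $f_c$ and $\tilde f_c$ have the same unique minimizer and the same minimum value, and the difference of their proximal mappings is flat at that minimizer.*

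**Proof.** Let $h:=f^*$. We begin with a comparison principle. Let $\hat h$ be a closed proper convex function such that $h-\hat h$ is flat at $c$, and suppose that both functions have gradient $\bar x$ at $c$.

The point $y(x):=c+\mu(x-p_c(x))$ minimizes

$$h(y)-x^\top y+\frac1{2\mu}\|y-c\|^2,$$

and $\|y(x)-c\|\le\mu\|x-\bar x\|$. The same holds for the corresponding point $\hat y(x)$ defined from $\hat h$. Adding the two strong convexity inequalities gives

$$\|y(x)-\hat y(x)\|^2\le2\mu\sup\{|h(y)-\hat h(y)|:\ \|y-c\|\le\mu\|x-\bar x\|\}. \tag{10}$$

Hence the difference of the two proximal mappings is flat at $\bar x$.

Now take $K$ and $\varphi$ from Proposition 5.2, applied to $h$ with $\varepsilon/2$.

[(ii)] Theorem 4.1 gives a convex $g\in C^\infty$ equal to $h$ on $K$ outside measure less than $\varepsilon/2$. At density points of this coincidence set $g-\varphi$ is flat, and hence so is $g-h$. In particular $g$ and $h$ have the same value and gradient there.

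Put $\tilde f:=g^*$, which is finite by the growth of $g$. Its proximal mapping is $\nabla g$ composed with the inverse of the $C^\infty$ diffeomorphism $y\mapsto\nabla g(y)+y/\mu$. The last assertion follows from (10).

[(i)] Since $Q$ and $\varepsilon$ are arbitrary, it suffices to treat $c\in K$ that is a density point of the set where $\nabla^2\varphi$ has the same rank as at $c$. As $h-\varphi$ is flat at $c$, the minimizer $\bar x=\nabla\varphi(c)$ is unique and $\nabla^2\varphi(c)\succeq0$.

Translate so that $c=\bar x=0$. Use orthonormal coordinates with $w$ in the range and $s$ in the kernel of $\nabla^2\varphi(0)$. By (2), the partial conjugate satisfies

$$\nabla\Lambda(0)=0,\qquad\Lambda_{uu}(0)\prec0,\qquad\Lambda_{us}(0)=0 .$$

Also, $\Lambda_{ss}$ vanishes on a set of density one at the origin, so it is flat there. With $v(u):=\nabla_s\Lambda(u,0)$, the track function $\ell(u,s):=\Lambda(u,0)+s^\top v(u)$ therefore differs from $\Lambda$ by a flat function.

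For small $\kappa>0$ define

$$\hat f(u,v):=-\Lambda(u,0)+\kappa\|v-v(u)\|=\max_{\|s\|\le\kappa}\{s^\top v-\ell(u,s)\}.$$

This is convex on a small closed ball about the origin, and we extend it from that ball to a finite convex function. Since $v(0)=0$ and $v'(0)=0$, we have $\partial\hat f(0)=\{(0,s):\|s\|\le\kappa\}$. For these $s$ and small $u$, the point $v(u)$ minimizes $\hat f(u,v)-s^\top v$. Thus the graph of $v$ is a $C^\infty$ fast track, with Lagrangian $-\Lambda(u,0)$ at $s=0$.

Near the origin, with the maxima taken over small $u$,

$$\hat f^*(w,s)=\max_u\{u^\top w+\ell(u,s)\},\qquad\varphi(w,s)=\max_u\{u^\top w+\Lambda(u,s)\}.$$

Both maximizers are $O(\|(w,s)\|)$. So $\hat f^*-\varphi$ is flat, and hence so is $\hat f^*-h$. Now apply (10) and the result of [17] recalled in §2.1. □

**Remark 5.4.** In (i), the function $f_c$ itself need not have a fast track. Let $h\in C^\infty(\mathbb R)$ have a second derivative that is nonnegative, equals 1 outside a bounded interval, and vanishes exactly on a Cantor set of positive measure. Then $f:=h^*$ satisfies the hypotheses of the theorem. On bounded sets it is a maximum of the smooth family $xy-h(y)$ over a compact interval.

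Since $h$ is strictly convex, $f$ is $C^1$ and $\mathcal V=\{0\}$. A fast track would therefore require $f$ to be $C^2$ near $\bar x$. But for every $c$ in the Cantor set, $f'=(h')^{-1}$ has infinite derivative at $\bar x=h'(c)$. The example also shows that $\dim\mathcal M$ can be smaller than the dimension of the $\mathcal U$-space of $f_c$. □

### 5.3. Convex bodies

Kiselman [12] showed that the shadow of a $C^\infty$ convex body need not have a $C^2$ boundary. Our results show that such a loss of smoothness can always be repaired on a set of small area.

**Corollary 5.5.** *Let $Y\subset\mathbb R^m$ be compact and semialgebraic, let $\Phi:\mathbb R^m\to\mathbb R^n$ be $C^\infty$, and suppose that $B:=\operatorname{conv}\Phi(Y)$ has interior points. For every $\varepsilon>0$ there is a convex body $B'$ with $C^\infty$ boundary such that $\mathcal H^{n-1}(\partial B\setminus\partial B')<\varepsilon$. This applies to projections and to finite Minkowski sums of convex bodies with $C^\infty$ boundary.*

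**Proof.** Assume that $B$ contains a ball of radius $r_0$ about the origin. Its support function is $\sigma_B(z)=\max_{y\in Y}z^\top\Phi(y)$. Its gauge

$$\gamma(x)=\max_{\|z\|=1}\frac{z^\top x}{\max\{\sigma_B(z),r_0\}}$$

is therefore rapidly approximable. Proposition 5.2 and Theorem 4.1 give a coercive convex $g\in C^\infty$ that equals $\gamma$ on $\{1<\gamma<2\}$ outside a set of arbitrarily small measure.

As in [4, Corollary 1.7], the coarea formula yields $t\in(\frac32,2)$ such that $g(ty)=t$ for all $y\in\partial B$ outside area less than $\varepsilon$. If the exceptional measure is small enough, then $\min g<\frac32$, so $t$ is a regular value. Take $B':=\{y:g(ty)\le t\}$. For the last assertion, let $Y$ be a sphere or a product of spheres. □

## 6. Concluding remarks

Theorem 5.3(i) is enough for fast local convergence based on proximal points alone. For the functions and tilts covered there, $p_c(x)=\bar x+\mathcal J(x-\bar x)+O(\|x-\bar x\|^2)$. The matrix $I-\mathcal J$ is invertible, by the Jacobian formula in [17, Theorem 5.2] applied to $\hat f$. Forward differences with step $\|x-p_c(x)\|$ thus recover $\mathcal J$ with error $O(\|x-\bar x\|)$, and the resulting Newton iteration for $x=p_c(x)$ converges locally quadratically.

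We have not treated Lusin approximation of order two. That is a question of a different kind, because its hypothesis holds for every convex function outside a set of small measure. For finite $k\ge3$, Theorem 4.2 shows that imposing convexity can cost some regularity. The exact amount is not determined here.
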